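\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite,enumerate}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{When to Wait for ACKs and When to Ignore Them:\\ Age of Information in a Queue with ACK Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study age-optimal sampling through a first-come first-served queue with delayed acknowledgements (ACKs), when any number of samples may be unacknowledged. Service times $Y$ and ACK delays are i.i.d.\ with finite second moments, and the sampling rate is unconstrained. We show that waiting for ACKs is optimal for some nonzero ACK delay if and only if the mean residual service time grows at least linearly. For Pareto service with index $\alpha>2$ and a constant ACK delay $d$, it is optimal exactly when $d\le\E[Y]/\alpha$. We then find what ACKs are worth when their delay is $d+o(d)$ and $d\to\infty$. For a class of light-tailed densities that includes the log-concave and phase-type ones, the optimal average age is below that of the best periodic policy by $e^{-\gamma d+o(d)}$, with an explicit $\gamma$. For regularly varying tails with index $\alpha>2$, this gap has order $d^2\PP(Y>d)$.
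\end{abstract}

\section{Introduction}
The freshness of data at a remote monitor is commonly measured by the age of information (AoI), the time elapsed since the newest delivered sample was generated \cite{kaul}. In the \emph{generate-at-will} model with instantaneous feedback, the average AoI is minimized by a threshold policy that never samples while the channel is busy \cite{yates,sun}. This policy has been extended to delayed ACKs in \cite{tsai,pan}, under the restriction that each sample waits for the previous ACK. The work in \cite{pan} notes that the restriction may be suboptimal, and \cite{moltafet} allows up to two outstanding requests. Liyanaarachchi and Ulukus \cite{source} show that \emph{early sampling}, before the ACK arrives, can reduce the age when ACK delays are shorter than service times and a sample that finds the channel busy is corrupted. They leave open the model in which such a sample is queued. For queued samples and queued ACKs, Wang \cite{wang} develops near-optimal schedulers that move from closed-loop to open-loop behavior as the feedback slows down. For an erasure channel with delayed feedback, \cite{banerjee} gives a $4$-approximation. To our knowledge, it is not known for which service times waiting for ACKs can be optimal in a queue, nor at what rate ACKs lose their value.

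Consider a transmitter that sends samples through a first-come first-served (FCFS) queue with service times distributed as $Y$. Each delivery generates an ACK, which returns after a delay distributed as $X$. Both have finite second moments. We impose no ordering between $X$ and $Y$, no limit on the number of unacknowledged samples, and no sampling rate constraint. Taking all causal policies as the benchmark, we answer the following questions.

\begin{itemize}
\item \textbf{When can it be optimal to wait for ACKs?} This happens for some nonzero ACK delay if and only if $\E[Y-t\mid Y>t]$ grows at least linearly in $t$ (Theorem~\ref{thm:wait}). Thus, if $Y$ has all moments, early sampling is strictly better for every nonzero ACK delay, however small. For Pareto service, we find the exact critical constant delay.

\item \textbf{How much is lost by ignoring ACKs?} We identify a random variable $Z$ such that the best periodic policy has average age $\E[Y]+\E[Z]$. If $X\ge d$, no causal policy goes below $\E[Y]+\E[\min(Z,d)]$ (Theorem~\ref{thm:conv}).

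\item \textbf{How fast does this loss vanish?} For ACK delays $d+o(d)$, we give the exact exponent for regular light-tailed densities (Theorem~\ref{thm:light}), and the exact order for regularly varying tails with index $\alpha>2$ (Theorem~\ref{thm:heavy}).
\end{itemize}

The last two questions have a counterpart in lost-sales inventory theory, where constant orders become optimal for long lead times \cite{goldberg}. Xin and Goldberg \cite{xin} bound that gap at the Chernoff rate of an associated queue, using convexity and the first-order condition of the best constant order. Theorem~\ref{thm:conv} adapts their use of the first-order condition, and Lemma~\ref{lem:pert} is a policy improvement step of the kind used in \cite{pil,moradi}. Two difficulties are specific to our problem. The age is not convex in the sampling intervals, and the transmitter can change the number of unobserved samples by slowing down. The exponent that we obtain is strictly larger than the Chernoff exponent.

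\section{Problem Formulation}
Let $0=S_0\le S_1\le\cdots$ be the sampling times and $T_n=S_n-S_{n-1}$. The service times $Y_n\sim Y$ and ACK delays $X_n\sim X$ are mutually independent with finite second moments. We assume that $X\ge0$ and that $Y>0$ is not constant, and write $\mu=\E[Y]$, $U=X+Y$ and $U_n=X_n+Y_n$. Sample $n$ enters service at $B_n=\max(S_n,D_{n-1})$, with $B_0=0$, and is delivered at $D_n=B_n+Y_n$. Its waiting time $W_n=B_n-S_n$ satisfies
\begin{align}\label{eq:lindley}
W_n=(W_{n-1}+Y_{n-1}-T_n)^+=\max_{0\le k\le n}\Big(\sum_{i=1}^kY_{n-i}-(S_n-S_{n-k})\Big).
\end{align}
ACK $n$ arrives at $D_n+X_n$. It carries the index $n$ and, as in \cite{source}, the delivery time $D_n$.

A \emph{causal policy} $\pi$ chooses each $S_n$ as a stopping time with respect to a private random seed and the arriving ACKs of samples $0,\dots,n-1$, with $\E[S_n^2]<\infty$. The age is $\Delta_t=t-\max\{S_n:D_n\le t\}$, with $\Delta_t=t$ before $D_0$. The problem is
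\begin{align}
AoI_{opt}=\inf_\pi\ \limsup_{N\to\infty}\frac{\E\big[\int_0^{D_N}\Delta_t\,dt\big]}{\E[D_N]}.
\end{align}
Let $AoI_{ack}$ be the infimum over policies that always wait for the previous ACK, and $AoI_{per}$ the infimum over periodic policies. We measure the value of ACKs by
\begin{align}
G=AoI_{per}-AoI_{opt}.
\end{align}
Below, $C$ and $c_0$ denote positive constants that may change from line to line. In asymptotic statements, they do not depend on $d$ or on the policy.

\begin{lemma}\label{lem:cost}
For $c>0$, let $\phi_c(s)=s^2/2-cs$, $g_n=\phi_c(T_n)+T_nW_n$ and $L_n=B_{n+1}-B_n$. With $\kappa=\E[Y^2]/2-(\mu+c)\mu$, every causal policy satisfies
\begin{align}
\E\Big[\int_0^{D_N}\Delta_t\,dt\Big]-(\mu+c)\E[D_N]
&=\sum_{n=1}^N\E[g_n]+\E[\phi_c(W_N)]+\kappa\label{eq:Tform}\\
&=\sum_{n=0}^{N-1}\E[\phi_c(L_n)+W_nL_n]+\kappa.\label{eq:Lform}
\end{align}
\end{lemma}

\begin{Proof}
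The area under the age curve is $\sum_{n=1}^N\big(T_n^2/2+T_n(W_n+Y_n)\big)+(W_N+Y_N)^2/2$. Since $D_N=S_N+W_N+Y_N$ and $Y_n$ is independent of $(T_n,W_n)$, we get (\ref{eq:Tform}). Next, $T_n+W_n=W_{n-1}+L_{n-1}$ gives $g_n=\phi_c(L_{n-1})+W_{n-1}L_{n-1}+\phi_c(W_{n-1})-\phi_c(W_n)$. Summing gives (\ref{eq:Lform}).
\end{Proof}

Since $\phi_c\ge-c^2/2$ and $\E[D_N]\ge\max(\E[S_N],N\mu)$, a bound of the form $\sum_{n\le N}\E[g_n]\ge-\delta\E[S_N]-\delta'N-O(1)$, with $\delta,\delta'\ge0$, implies that the average age is at least $\mu+c-\delta-\delta'/\mu$.

Next, we describe the best periodic policy. For $t>\mu$, let $\bar W(t)=\sup_{k\ge0}\sum_{i=1}^k(Y_i-t)$ be the stationary waiting time at period $t$. It has a finite mean because $\E[Y^2]<\infty$ \cite{asmussen}.

\begin{lemma}\label{lem:per}
The function $t/2+\E[\bar W(t)]$ has a minimizer $\tau>\mu$. Let $R_k=\sum_{i=1}^k(Y_i-\tau)$, $\bar W=\bar W(\tau)$ and $w=\E[\bar W]$. There is a possibly randomized maximizer $K$ of $k\mapsto R_k$ with $\E[K]=1/2$. For any such $K$, let $Z=Y_1+\dots+Y_K$ and $\zeta=\E[Z]$. Then, $\zeta=\tau/2+w$ and $AoI_{per}=\mu+\zeta$.
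\end{lemma}

\begin{Proof}
At period $t>\mu$, we have $\E[W_n]\to\E[\bar W(t)]$ and $\E[W_N^2]=o(N)$. For the second fact, split $Y$ into $\min(Y,y)$ and $(Y-y)^+$. The centered bounded part, together with the drift $\mu-t$, has a supremum with finite second moment. By Doob's inequality, the maximum of the first $N$ centered sums of the other part has second moment at most $4N\E[((Y-y)^+)^2]$, and $y$ is arbitrary.

By (\ref{eq:Tform}), the average age at period $t$ is therefore $\mu+t/2+\E[\bar W(t)]$. This function is convex and diverges as $t\downarrow\mu$ and as $t\to\infty$, and the average age is infinite for $t\le\mu$. Hence, $\tau$ exists. Let $K^-$ and $K^+$ be the smallest and largest maximizers of $R_k$. By monotone convergence, the right and left derivatives of $\E[\bar W(t)]$ at $\tau$ are $-\E[K^-]$ and $-\E[K^+]$. Thus, optimality of $\tau$ is equivalent to $\E[K^-]\le1/2\le\E[K^+]$, and an independent coin between $K^-$ and $K^+$ gives $K$. Finally, $Z=\bar W+K\tau$.
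\end{Proof}

To improve on periodic sampling, we need the effect of changing one interval. Let $W_i^x$ be the waiting time after $i$ steps at period $\tau$, starting from $x$. Let $r(x)$ be the mean number of steps until it reaches $0$, with $r(x)=0$ for $x\le0$. Wald's identity gives $x\le(\tau-\mu)r(x)\le x+\tau$ for $x>0$. Define
\begin{align}
\psi(x)&=\tau r(x)-x^+\ \ge\ \frac{\mu x^+}{\tau-\mu},\label{eq:psi}\\
a(x,\epsilon)&=\epsilon\Big(\frac\tau2-w\Big)+\frac{\epsilon^2}2-\int_0^\epsilon\E[\psi(x+Y-\tau-s)]\,ds.\label{eq:adv}
\end{align}

\begin{lemma}\label{lem:pert}
Consider a causal policy in which $T_n$ is a function of $Y_0,\dots,Y_{n-2}$ with values in $[t,2\tau]$ for some $t>\mu$. Suppose that it runs in i.i.d.\ cycles of $N_c$ samples, each starting from an empty queue, with $\E[N_c]<\infty$ and boundedly many intervals different from $\tau$ per cycle. If $\E\big[\sum_{n=1}^{N_c}a(W_{n-1},T_n-\tau)\big]\le-\delta<0$, then $G\ge\delta/(2\tau\E[N_c])$.
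\end{lemma}

\begin{Proof}
Let $H(x)=\tau\int_0^{x^+}r(y)\,dy$ and $h(x)=\E[H(x+Y-\tau)]\ge0$. Since $W_i^x-W_i^0=(x+\min_{0\le j\le i}R_j)^+$, for $x\ge0$ we have $H(x)=\tau\sum_{i\ge0}\E[W_i^x-W_i^0]$. Therefore,
\begin{align*}
h(x)=\tau\sum_{i\ge0}\big(\E[W_{i+1}^x]-\E[W_i^0]\big)=H(x)-\tau(x-w).
\end{align*}
Given $W_{n-1}=x$ and $T_n=\tau+\epsilon$, and with $V=x+Y-\tau$, the mean of $g_n+h(W_n)-h(W_{n-1})$ at $c=\zeta$ is thus
\begin{align*}
\epsilon\Big(\frac\tau2-w\Big)+\frac{\epsilon^2}2+\epsilon\E[(V-\epsilon)^+]-\tau\int_0^\epsilon\E[r(V-s)]\,ds\le a(x,\epsilon).
\end{align*}
Here, we used $\epsilon(V-\epsilon)^+\le\int_0^\epsilon(V-s)^+ds$, which holds for both signs of $\epsilon$. Hence, $\sum_{n\le N}\E[g_n]\le h(0)+\sum_{n\le N}\E[a(W_{n-1},T_n-\tau)]$. Comparison with period $t$ gives $\E[W_N^2]=o(N)$, and a cycle has mean duration at most $2\tau\E[N_c]$. The claim follows from (\ref{eq:Tform}) and the renewal reward theorem.
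\end{Proof}

We now turn to the first question. Let $\beta>0$ solve $\E[((U-\beta)^+)^2]=\beta^2$, or equivalently,
\begin{align}\label{eq:beta}
\E[\phi_\beta(\max(\beta,U))]=0.
\end{align}
Since $\max(\beta,U)$ minimizes $\phi_\beta$ over $[U,\infty)$, (\ref{eq:Lform}) recovers the known result \cite{sun,tsai,pan} that $AoI_{ack}=\mu+\beta$, attained by the \emph{threshold rule} $S_{n+1}=\max(S_n+\beta,D_n+X_n)$. Note that $\PP(U>\beta)>0$, and that $\beta\ge\E[U]/2$ by Jensen's inequality. Define
\begin{align}
\ell=\liminf_{t\to\infty}\frac{\E[Y-t\mid Y>t]}{t},
\end{align}
with $\ell=0$ if $Y$ is bounded.

\begin{theorem}\label{thm:wait}
There is an ACK delay with $\E[X]>0$ and $AoI_{opt}=AoI_{ack}$ if and only if $\ell>0$. More precisely:
\begin{enumerate}[(i)]
\item If $\E[X]>\ell\,\E[(Y-X)^+]$, then $AoI_{opt}<AoI_{ack}$. In particular, this holds whenever $\E[X]>0$ and all moments of $Y$ are finite.
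\item If $\ell>0$, there is a $d_0>0$ such that $AoI_{opt}=AoI_{ack}$ whenever $X\le d_0$ a.s.
\item If $\PP(Y>s)=\min(1,(y_0/s)^\alpha)$ with $\alpha>2$ and $X=d$, then $AoI_{opt}=AoI_{ack}$ if and only if $d\le\mu/\alpha$.
\end{enumerate}
\end{theorem}

\begin{Proof}
Write $\phi=\phi_\beta$ and $\Pi(t)=\E[(Y-t)^+]$. Following (\ref{eq:Lform}), call $\phi(L_n)+W_nL_n$ the cost of sample $n$.

\emph{Part (i).} The threshold rule gives $L_n=\max(\beta-W_n,U_n)$, which minimizes the cost over $L_n\ge U_n$. Comparing with $L_n=\max(\beta,U_n)$ and using (\ref{eq:beta}), its mean cost given $W_n$ is at most $CW_n$.

Fix $t\ge\beta$ and consider the following cycle, which starts with sample $0$ and an empty queue. If $U_0\le t$, the threshold rule is used and sample $1$ starts a new cycle. Otherwise, sample $1$ is taken at time $t$. Sample $2$ then follows the threshold rule, unless ACK $0$ arrives earlier and shows that $Y_0>t$, in which case sample $2$ is taken at once. Sample $3$ follows the threshold rule and starts a new cycle.

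We compare the cost of the cycle with $\phi(\max(\beta,U_0))$, which has mean zero. They agree if $U_0\le t$. If $Y_0\le t<U_0$, then $W_1=W_2=0$, samples $1$ and $2$ have mean cost zero, and sample $0$ costs $\phi(t)<\phi(U_0)$. If $Y_0>t$, then
\begin{align*}
L_0=Y_0,\qquad W_1=Y_0-t,\qquad L_1\le\max(X_0,Y_1),\qquad W_2\le Y_1,
\end{align*}
and $\phi(U_0)-\phi(Y_0)\ge(Y_0-\beta)X_0$. Thus, for unbounded $Y$, the mean cost of a cycle is at most
\begin{align*}
&\E\big[\one_{\{Y_0>t\}}\big((Y_0-t)\max(X_0,Y_1)-Y_0X_0+C\big)\big]\\
&\qquad=\PP(Y>t)\Big(\E[Y-t\mid Y>t]\,\E[(Y-X)^+]-t\,\E[X]+C\Big),
\end{align*}
where $C$ does not depend on $t$. By hypothesis, this is negative for some large $t$. For bounded $Y$, take $t=\max(\beta,\sup Y)$. Then, $\PP(Y>t)=0$ and $\PP(U>t)>0$, so the mean cost is again negative. The renewal reward theorem gives $AoI_{opt}<\mu+\beta$.

If $\ell>0$, there is a $C_1$ such that $s\PP(Y>s)\le C_1\Pi(s)$ for all $s>0$. Since $\Pi'(s)=-\PP(Y>s)$ a.e., $s^{C_1}\Pi(s)$ is then nondecreasing, so some moment of $Y$ is infinite. This proves the second statement of (i).

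\emph{A sufficient condition for (ii) and (iii).} We show that $AoI_{opt}=AoI_{ack}$ if
\begin{align}\label{eq:suff}
\int_t^\infty(s-\beta)\PP(Y\le s<U)\,ds\le\mu\Pi(t)\qquad\text{for all }t\ge\beta.
\end{align}
Take any causal policy. Since $L_n\ge Y_n$, we have $\E[W_nL_n]\ge\mu\E[W_n]$. By (\ref{eq:Lform}), it suffices to show that $\E[\phi(L_n)+\mu W_{n+1}]\ge0$ for every $n$.

Condition on the seed and on $(X_j,Y_j)_{j<n}$. Let $B_n+t$, with $t\in(-\infty,\infty]$, be the time at which sample $n+1$ would be taken if ACK $n$ never arrived. Then, $W_{n+1}=(Y_n-t)^+$. If $U_n\le t$, then $L_n\ge U_n$ and $\phi(L_n)\ge\phi(\max(\beta,U_n))$. If $U_n>t$, then $L_n=\max(t,Y_n)$ and
\begin{align*}
\phi(L_n)\ge\phi(\max(\beta,U_n))-\int_{\max(t,Y_n)}^{U_n}(s-\beta)^+ds.
\end{align*}
By (\ref{eq:beta}), the conditional mean of $\phi(L_n)+\mu W_{n+1}$ is therefore at least
\begin{align*}
\int_t^\infty\big(\mu\PP(Y>s)-(s-\beta)^+\PP(Y\le s<U)\big)\,ds.
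\end{align*}
The integrand is nonnegative for $s<\beta$, so (\ref{eq:suff}) makes the integral nonnegative for every $t$.

\emph{Part (ii).} Let $d_0\le\mu/4$, so that $t\ge\beta\ge\mu/2$ implies $d_0\le t/2$. The left side of (\ref{eq:suff}) is at most
\begin{align*}
d_0\E[(Y+d_0)\one_{\{Y>t/2\}}]\le2d_0(1+C_1)\Pi(t/2)\le2^{1+C_1}d_0(1+C_1)\Pi(t).
\end{align*}
Hence, (\ref{eq:suff}) holds for small $d_0$.

\emph{Part (iii).} Here, $\ell=1/(\alpha-1)$ and $\mu/\alpha<y_0$. Thus, $d=\ell\,\E[(Y-d)^+]$ at $d=\mu/\alpha$, and (i) applies to every larger $d$. Now let $\alpha d\le\mu$ and $s>\beta\ge(\mu+d)/2$, and put $x=2s-d>\mu$. By convexity of $\operatorname{artanh}$ on $[0,1)$,
\begin{align*}
\log\frac{\PP(Y>s-d)}{\PP(Y>s)}\le2\alpha\operatorname{artanh}\frac dx\le2\operatorname{artanh}\frac\mu x=\log\Big(1+\frac{2\mu}{x-\mu}\Big)\le\log\Big(1+\frac\mu{s-\beta}\Big).
\end{align*}
Therefore, $(s-\beta)\PP(Y\le s<U)\le\mu\PP(Y>s)$, and integrating gives (\ref{eq:suff}).
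\end{Proof}

Theorem~\ref{thm:wait} has a simple interpretation. A sample delivered after a long service is already stale, so the idle time spent waiting for its ACK is expensive. An early sample removes this idle time, but it ages during the residual service. Waiting can win only if the residual service is comparable to the service already received.

Next, we bound what any causal policy can gain over periodic sampling.

\begin{theorem}\label{thm:conv}
If $X\ge d>0$ a.s., then
\begin{align}
\mu+\E[\min(Z,d)]\le AoI_{opt}\le\mu+\E[Z],
\end{align}
that is, $0\le G\le\E[(Z-d)^+]$.
\end{theorem}

\begin{Proof}
The upper bound on $AoI_{opt}$ is Lemma~\ref{lem:per}. For the lower bound, fix a causal policy and take $c=\zeta$. Set $S_j=-d$ for $j<0$, so that $T_0=d$ and $T_j=0$ for $j<0$. Let $\delta=\E[(Z-d)^+]$ and $q_i=\PP(K>i)$, so that $\sum_{i\ge0}q_i=1/2$.

Fix $n\ge1$ and let $k_n=\max\{k:S_n-S_{n-k}<d\}\le n$. On $\{k_n=k\}$, no ACK of a sample $j\ge n-k$ can arrive by time $S_n$, whatever the values of $Y_{n-k},Y_{n-k+1},\dots$. Changing these values therefore changes neither $k_n$ nor $(S_0,\dots,S_n)$. Put $\tilde Y_i=Y_{n-i}$ for $1\le i\le k_n$, and let $\tilde Y_i$ be fresh copies of $Y$ for $i>k_n$. It follows that $(\tilde Y_i)$ is i.i.d.\ and independent of $(S_0,\dots,S_n)$. Compute $(\tilde K,\tilde Z)$ from this sequence as in Lemma~\ref{lem:per}, and let
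\begin{align*}
V_n=\min(\tilde Z,d)-(S_n-S_{n-\tilde K}).
\end{align*}
If $\tilde K\le k_n$, then $W_n\ge V_n$ by (\ref{eq:lindley}). Otherwise, $V_n\le0$. Hence, $W_n\ge V_n^+=V_n+V_n^-$, where $V_n^-=\max(-V_n,0)$. Given the sampling times, $V_n$ has mean $\zeta-\delta-\sum_iq_iT_{n-i}$. Thus, for any event $A$ determined by $S_0,\dots,S_n$,
\begin{align}\label{eq:basic}
\E[\one_Ag_n]\ge\E\big[\one_A(Q_n-\delta T_n+T_nV_n^-)\big],\qquad Q_n=\frac{T_n^2}2-\sum_{i\ge0}q_iT_nT_{n-i}.
\end{align}
Because the $q_i$ sum to $1/2$,
\begin{align}\label{eq:squares}
\sum_{n=1}^NQ_n=\sum_{i\ge0}\frac{q_i}2\sum_{n=1}^N\big((T_n-T_{n-i})^2+T_n^2-T_{n-i}^2\big)\ge\frac{q_1}2\sum_{n=1}^N(T_n-T_{n-1})^2-\frac{d^2}4.
\end{align}
Taking $A$ to be the whole space gives $\sum_{n\le N}\E[g_n]\ge-\delta\E[S_N]-d^2/4$, which proves the result.
\end{Proof}

Theorem~\ref{thm:conv} shows that ACKs can become exactly worthless at a finite delay. Suppose that $Y\le y$ and $p=\PP(Y=y)>1/3$, and choose $j$ with $p+\dots+p^j\ge1/2$. At period $y$, the maximizers of $R_k$ are the integers up to the length of the initial run of service times equal to $y$. Hence, we may take $\tau=y$ and $K\le j$. Then, $Z\le jy$, and periodic sampling is optimal whenever $X\ge jy$.

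Next, we find the true rate of decay of $G$. The law of $Y$ is fixed, and the ACK delay satisfies
\begin{align}\label{eq:long}
d\le X\le\bar d\quad\text{a.s.},\qquad d\to\infty,\qquad\bar d/d\to1.
\end{align}
We call $Y$ \emph{regular light-tailed} if the following conditions hold:
\begin{enumerate}[(a)]
\item $Y$ has a bounded density $f$ that is continuous and positive on an open interval and zero outside it.
\item The set on which $M(\theta)=\E[e^{\theta Y}]$ is finite is open.
\item For each $\theta>0$ in this set, $\E[e^{\theta(Y-s)}\mid Y>s]$ is bounded over $0\le s<\sup Y$.
\end{enumerate}
Log-concave and phase-type densities satisfy these conditions. Under (a), $\E[K]=1/2$ forces $\PP(Y>\tau)>0$, so $f(\tau)>0$ and $q_1>0$. The function $\lambda(\theta)=M(\theta)e^{-\theta\tau}$ then has a minimizer $\theta_0>0$, with $\lambda_0=\lambda(\theta_0)<1$, and there is a unique $\theta_*>\theta_0$ with $\lambda(\theta_*)=1$.

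\begin{theorem}\label{thm:light}
If $Y$ is regular light-tailed and (\ref{eq:long}) holds, then
\begin{align}\label{eq:gamma}
\lim_{d\to\infty}-\frac1d\log G=\gamma,\qquad\gamma=\max\Big\{-\frac2\tau\log\lambda(\theta):\ \theta\ge0,\ M(\theta)^2\le M(\theta_*)\Big\}.
\end{align}
\end{theorem}

The converse is proved in Appendix~\ref{app:conv}, and a matching policy is constructed in Appendix~\ref{app:ach}. The maximum in (\ref{eq:gamma}) is attained at $\hat\theta=\min(\theta_0,\theta_1)$, where $M(\theta_1)^2=M(\theta_*)$.

Let $\gamma_C=-\tau^{-1}\log\lambda_0$ be the Chernoff exponent. Since $\theta_0/2$ is feasible and $\log\lambda$ is strictly convex, $\gamma_C<\gamma\le2\gamma_C$. The factor $2$ appears because an old ACK changes the forecast of the queue only slightly, and the gain from reacting to it is the square of that change. The constraint is active when the gain is dominated by rare ACKs that report a backlog proportional to $d$.

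For heavy tails, the bound of Theorem~\ref{thm:conv} already has the right order.

\begin{theorem}\label{thm:heavy}
If $\PP(Y>s)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and (\ref{eq:long}) holds, then $G=\Theta\big(d^2\PP(Y>d)\big)$.
\end{theorem}

\begin{Proof}
Fix $t\in(\mu,\tau)$. Since $Z\ge K\tau$, we have $\bar W(t)\ge Z-Kt\ge(1-t/\tau)Z$. For regularly varying tails, $\PP(\bar W(t)>x)\sim(t-\mu)^{-1}\int_x^\infty\PP(Y>s)\,ds$ \cite{veraverbeke}. Karamata's theorem then gives $\E[(Z-d)^+]=O(d^2\PP(Y>d))$, and Theorem~\ref{thm:conv} gives the upper bound.

For the lower bound, let $k=\lceil(d+\bar d)/\tau\rceil+1$. In each cycle, let $j$ be the first index with $W_j=0$ and $Y_j>d$. Use $T_n=2\tau$ for $j+k\le n<j+2k$, and $T_n=\tau$ otherwise. The next cycle starts at the first $n\ge j+2k$ with $W_n=0$. This policy is causal. Indeed, if $W_j=0$, then by time $S_{j+k-1}\ge S_j+d+\bar d$ all earlier ACKs have arrived, and so has ACK $j$ if $Y_j\le d$.

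For each of the $k$ long intervals, $W_{n-1}\ge Y_j-4k\tau$. By (\ref{eq:psi}) and (\ref{eq:adv}), $a(x,\tau)\le\tau^2-c_0(x-2\tau)^+$. Hence, for large $d$, the mean sum in Lemma~\ref{lem:pert} is at most
\begin{align*}
k\tau^2-c_0k\,\E[(Y-6k\tau)^+\mid Y>d]\le-c_0d^2,
\end{align*}
by regular variation. On average, fewer than $1/\PP(Y>d)$ busy periods precede $j$, each with a bounded mean number of samples. The rest of the cycle has $O(k+\E[Y\mid Y>d])=O(d)$ samples on average. Thus, $\E[N_c]\le C/\PP(Y>d)$, and Lemma~\ref{lem:pert} completes the proof.
\end{Proof}

\section{Numerical Results}
In this section, we evaluate our formulas for shifted exponential service, the family used in \cite{source}, and for Pareto service.

Let $Y=y_0+Exp(1)$. The D/M/1 formulas give $w=1/\theta_*-1$ and $\tau=y_0-\log(1-\theta_*)/\theta_*$. Optimizing the period gives $\theta_*=1-1/z\approx0.778$, where $z\approx4.505$ solves $z-\log z=3$, and $\theta_0\approx0.483$. Table~\ref{tab} lists the resulting values. The constraint in (\ref{eq:gamma}) is inactive for $y_0=0$ and active in the other two rows, so both regimes of Theorem~\ref{thm:light} occur in this family. In every row, $\ell=0$, and waiting for ACKs is suboptimal for every nonzero ACK delay.

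\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$y_0$&$\tau$&$AoI_{per}$&$\gamma_C$&$\gamma$\\\hline
0&1.935&2.253&0.142&0.284\\
5&6.935&9.753&0.0396&0.0777\\
10&11.935&17.253&0.0230&0.0446
\end{tabular}
\caption{The best period, its average age, and the two exponents for $Y=y_0+Exp(1)$.}
\label{tab}
\end{table}

For Pareto service with $y_0=1$ and $\alpha=3$, and a constant ACK delay $d$, both conclusions change. Waiting for ACKs is optimal exactly when $d\le1/2$, and $G$ decays only as $1/d$.

\section{Conclusion}
In this work, we have studied early sampling over all causal policies when early samples are queued. We have characterized the service times for which waiting for delayed ACKs can be optimal. We have also found the exponent at which the value of ACKs vanishes for regular light-tailed service, and its order for regularly varying service. We have not identified the optimal policy at intermediate delays. The strict gain in Theorem~\ref{thm:wait}(i) may be very small for short delays, and the policy of Appendix~\ref{app:ach} is designed only to attain the exponent. Future directions include sampling rate constraints, nonlinear age penalties, and the prefactors in Theorems~\ref{thm:light} and~\ref{thm:heavy}.

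\begin{appendices}
\section{Proof of the Converse in (\ref{eq:gamma})}\label{app:conv}
We show that $G\le Cd^{16}e^{-\gamma d}$ for large $d$. The idea is that a policy that slows down pays more than the error $\delta$ in (\ref{eq:basic}), while a policy that does not slow down sees no more than an observer of a periodic queue.

We keep the notation of the proof of Theorem~\ref{thm:conv}. We use Chernoff's bound $\E[e^{\theta_0R_j}]=\lambda_0^j\ge\PP(R_j\ge0)$ and Lundberg's inequality $\PP(\bar W\ge x)\le e^{-\theta_*x}$ \cite{asmussen}. They show that $Z=\bar W+K\tau$ has an exponential tail, so $\delta\le Ce^{-c_0d}$. Let $m=\lceil d^2\rceil$ and $\tau'=\tau+1/m$. For $n>m$, define
\begin{align*}
e_j=(T_j-T_{j-1})^2+T_j\one_{\{T_j>\tau'\}},\qquad\mathcal E_n=\sum_{j=n-m}^ne_j,\qquad A_n=\Big\{\max_{n-m\le j\le n}T_j>\tau'\Big\}.
\end{align*}

\emph{Step 1: The event $A_n$.} If $T_n>\tau'$, $\tilde K=1$ and $\tilde Y_1<\tau+1/(2m)$, then $V_n^-\ge1/(2m)$. The last two conditions are independent of $T_n$ and have joint probability $\PP(\tau<Y<\tau+1/(2m))\PP(\bar W=0)\ge c_0/m$. Also, $\mathcal E_n\ge\max(T_n,\tau)$ on $A_n$. Thus, (\ref{eq:basic}) gives
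\begin{align}\label{eq:onA}
\E[\one_{A_n}g_n]\ge\E[\one_{A_n}Q_n]+c_0m^{-2}\E[T_n\one_{\{T_n>\tau'\}}]-\delta\E[\mathcal E_n].
\end{align}

\emph{Step 2: The event $A_n^c$.} Let $\hat W_{n-m}=0$ and $\hat W_{j+1}=(\hat W_j+Y_j-\tau)^+$. Let $\hat K$ be the first maximizer of $\sum_{i=1}^k(Y_{n-i}-\tau)$ over $0\le k\le m$. By (\ref{eq:lindley}),
\begin{align*}
W_n\ge\hat W_n+\sum_{i=0}^{m-1}\one_{\{\hat K>i\}}(\tau-T_{n-i}).
\end{align*}
By Chernoff's bound, $\E[\hat W_n]-w$, $\PP(\hat K>i)-q_i$ and $\sum_{i\ge m}q_i$ are all $O(\lambda_0^m)$. For $i<m$, put
\begin{align*}
\xi_i=\one_{\{\hat K>i\}}-\PP(\hat K>i),\qquad u_i=\one_{A_n^c}T_n(\tau-T_{n-i}),
\end{align*}
and put $\xi_m=\hat W_n-\E[\hat W_n]$ and $u_m=\one_{A_n^c}T_n$. Since $\zeta=w+\tau\sum_iq_i$,
\begin{align}\label{eq:offA}
\E[\one_{A_n^c}g_n]\ge\E[\one_{A_n^c}Q_n]+\sum_{i=0}^m\E[u_i\xi_i]-Cm\lambda_0^m.
\end{align}

\emph{Step 3: What the policy can know.} Let $x_k=k\tau-d+1$, and let $\nu$ be the first $j\ge n-m$ with $\hat W_j+Y_j>x_{n-j}$. For large $d$, $x_1<0$ and so $\nu\le n-1$. Let $\mathcal H$ be generated by the seed, all ACK delays, $\nu$, and $(Y_j)_{j<\nu}$. This $\sigma$-field does not depend on the policy. We claim that every $u_i$ is $\mathcal H$-measurable.

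Take two realizations that agree on these data. They have the same $S_0,\dots,S_{n-m}$. Suppose that they have the same $S_0,\dots,S_{l-1}$, where $n-m<l\le n$, and that $T_j\le\tau'$ for $n-m\le j<l$. Put $t=S_{l-1}+\tau'$. For $n-m\le i<l$, we have $S_i\ge t-(n-i)\tau-1$. If $\nu<l$, then in both realizations,
\begin{align*}
D_\nu\ge\max_{n-m\le i\le\nu}(S_i+Y_i+\dots+Y_\nu)\ge t-1+\hat W_\nu+Y_\nu-(n-\nu)\tau>t-d.
\end{align*}
Thus, among samples $0,\dots,l-1$, only those before $\nu$ can be acknowledged by time $t$, and their ACKs are identical in the two realizations. Either both take sample $l$ at the same time $S_l\le t$, or both lie in $A_n$. The claim follows by induction.

\emph{Step 4: How well $\mathcal H$ predicts the queue.} We show that
\begin{align}\label{eq:pred}
\E\big[\E[\xi_i\mid\mathcal H]^2\big]\le Cme^{-\gamma d},\qquad0\le i\le m.
\end{align}
Let $\theta=\hat\theta$ and $\lambda=\lambda(\hat\theta)<1$, and consider the event $\{\nu=n-k\}$. If $k<m$, minimality of $\nu$ gives $0<\hat W_{\nu-1}+Y_{\nu-1}\le x_k+\tau$. Hence, $x_k\ge-\tau$ and $\hat W_\nu\le x_k^+$. Both also hold for $k=m$ when $d$ is large.

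Given $\mathcal H$, $Y_\nu$ is distributed as $Y$ conditioned on $Y>x_k-\hat W_\nu$, and the later service times are independent copies of $Y$. By condition (c), $\E[e^{\theta(\hat W_\nu+Y_\nu)}\mid\mathcal H]\le Ce^{\theta x_k}$. Therefore,
\begin{align*}
\Xi=\max_{k\le j\le m}\sum_{l=1}^j(Y_{n-l}-\tau)=\hat W_\nu+\sum_{l=\nu}^{n-1}(Y_l-\tau)
\end{align*}
satisfies $\E[e^{\theta\Xi}\mid\mathcal H]\le C\lambda^ke^{\theta x_k}$.

Replace $Y_{n-m},\dots,Y_\nu$ by fresh copies, and denote the resulting variables by $\xi_i'$ and $\Xi'$. Then, $\E[\xi_i'\mid\mathcal H]=0$ and $\E[e^{\theta\Xi'}\mid\mathcal H]\le\sum_{j\ge k}\lambda^j$. If $\Xi$ and $\Xi'$ are both negative, then $\xi_i=\xi_i'$. In all cases, $|\xi_i-\xi_i'|\le1+\Xi^++(\Xi')^+$. Hence, $|\xi_i-\xi_i'|\le C(e^{\theta\Xi}+e^{\theta\Xi'})$, which gives
\begin{align*}
\big|\E[\xi_i\mid\mathcal H]\big|\le C\lambda^ke^{\theta x_k}\qquad\text{on }\{\nu=n-k\}.
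\end{align*}
By Lundberg's inequality, $\PP(\nu=n-k)\le e^{-\theta_*(x_k-\tau)}$. The left side of (\ref{eq:pred}) is thus at most
\begin{align*}
C\sum_{k\le m:\ x_k\ge-\tau}\lambda^{2k}e^{(2\theta-\theta_*)x_k}.
\end{align*}
The ratio of consecutive terms is $M(\theta)^2/M(\theta_*)\le1$, and the first term is at most $C\lambda^{2d/\tau}=Ce^{-\gamma d}$. This proves (\ref{eq:pred}).

\emph{Step 5: Summation.} Let $t^\circ=\min(T_{n-m},\tau')$, $u_i^\circ=t^\circ(\tau-t^\circ)$ for $i<m$, and $u_m^\circ=t^\circ$. These are $\mathcal H$-measurable and independent of $Y_{n-m},\dots,Y_{n-1}$, so $\E[u_i^\circ\xi_i]=0$. Moreover, $(u_i-u_i^\circ)^2\le Cm\mathcal E_n$. On $A_n^c$, this follows from $(T_j-T_{n-m})^2\le m\mathcal E_n$ for $n-m\le j\le n$, and on $A_n$ from $\mathcal E_n\ge\tau$. By Step 3, the Cauchy--Schwarz inequality and (\ref{eq:pred}),
\begin{align*}
\sum_{i=0}^m\E[u_i\xi_i]&=\sum_{i=0}^m\E\big[(u_i-u_i^\circ)\E[\xi_i\mid\mathcal H]\big]\\
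&\ge-Cm^2\sqrt{\E[\mathcal E_n]e^{-\gamma d}}\ge-m^{-4}\E[\mathcal E_n]-Cm^8e^{-\gamma d}.
\end{align*}
Add (\ref{eq:onA}) and (\ref{eq:offA}), sum over $n$, and use (\ref{eq:squares}). The first $m$ samples contribute a term that does not depend on $N$, and $m\lambda_0^m\le e^{-\gamma d}$ for large $d$. We obtain
\begin{align*}
\sum_{n=1}^N\E[g_n]\ge\Big(c_0m^{-2}-(m+1)(\delta+m^{-4})\Big)\sum_{n=1}^N\E[e_n]-Cm^8e^{-\gamma d}N-O(1).
\end{align*}
The first coefficient is positive for large $d$. Lemma~\ref{lem:cost} then gives $G\le Cm^8e^{-\gamma d}$, as required.

\section{Proof of Achievability in (\ref{eq:gamma})}\label{app:ach}
The policy will change one interval slightly, $k$ samples after it observes a suitable waiting time.

\emph{Step 1: Small changes.} Let $x>0$ and $0<s\le\tau$. When the walk $x+R_i$ first leaves $(0,\infty)$, it does so from $(0,\tau]$, which it has visited at most $r(\tau)$ times on average. Thus, it lands in $(-s,0]$ with probability at most $s\|f\|_\infty r(\tau)$, and $0\le r(x+s)-r(x)\le s\|f\|_\infty r(\tau)^2$. Hence, $\psi(y)=\psi([0,y))$ for a signed measure $\psi(dy)$ consisting of an atom at $0$ and a bounded density. As $f$ is bounded, $x\mapsto\E[\psi(x+Y-\tau)]$ is Lipschitz on $\mathbb R$. By (\ref{eq:adv}),
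\begin{align}\label{eq:first}
\E[a(W_{k-1}^x,\epsilon)]\le-\epsilon\,b_k(x)+C\epsilon^2,\qquad b_k(x)=\E[\psi(W_k^x)]-\frac\tau2+w.
\end{align}
We need a lower bound on $|b_k|$. Since $\psi$ need not be monotone, we must rule out cancellation.

\emph{Step 2: A nonvanishing transform.} Let $\PP_\theta$ be the law under which the service times have density $e^{\theta y}f(y)/M(\theta)$. For $0<\theta<\theta_0$, the walk $R_k$ has drift $-v$ under $\PP_\theta$, where $v=\tau-M'(\theta)/M(\theta)\in(0,\tau)$. With $\sigma_y=\min\{j:R_j>y\}$, define
\begin{align*}
\Gamma(\theta)&=\int e^{-\theta y}\PP_\theta(\bar W\le y)\,\psi(dy)\\
&=\int e^{-\theta y}\psi(dy)-\sum_{j\ge1}\lambda(\theta)^{-j}\int\E\big[e^{\theta(R_j-y)}\one_{\{\sigma_y=j\}}\big]\psi(dy).
\end{align*}
For complex $\theta$ with real part in $(0,\theta_0)$, the last expectation has modulus at most $\lambda_0^je^{-\theta_0y}$. Also, $|\lambda(\theta)|>\lambda_0$ near each real point of $(0,\theta_0)$. The series thus converges locally uniformly, and $\Gamma$ is real analytic on $(0,\theta_0)$. As $\theta\downarrow0$, the series stays bounded, while $\int e^{-\theta y}\psi(dy)\ge\mu/((\tau-\mu)\theta)$ by (\ref{eq:psi}). Therefore, the zeros of $\Gamma$ are isolated.

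\emph{Step 3: Informative waiting times.} Fix $\theta\in(0,\hat\theta)$ with $\Gamma(\theta)\ne0$, and fix $0<\eta<\min(v,\tau-v)$. Constants may now depend on $\theta$ and $\eta$. Let
\begin{align*}
k=\Big\lceil\frac{\bar d+\tau}{\tau-v-\eta}\Big\rceil,\qquad I=[(v-\eta)k,(v+\eta)k],
\end{align*}
and let $\chi(x)=\min(1,\operatorname{dist}(x,I^c))$ and $\varphi(x)=e^{-\theta x}\chi(x)$. Since $W_k^x=\max(W_k^0,x+R_k)$, we have $\psi(W_k^x)-\psi(W_k^0)=\psi([W_k^0,x+R_k))$. Using $\int\varphi'=0$, Fubini's theorem and a change of measure,
\begin{align*}
-\int\varphi'(x)b_k(x)\,dx&=\int\E\big[\varphi(y-R_k)\one_{\{W_k^0\le y\}}\big]\psi(dy)\\
&=\lambda(\theta)^k\int e^{-\theta y}\,\E_\theta\big[\chi(y-R_k)\one_{\{W_k^0\le y\}}\big]\psi(dy).
\end{align*}
Under $\PP_\theta$, $\chi(y-R_k)\to1$ by the law of large numbers, and $W_k^0$ is distributed as $\max_{j\le k}R_j$. By dominated convergence, the last integral tends to $\Gamma(\theta)$. Since $|\varphi'|\le(1+\theta)e^{-\theta(v-\eta)k}\one_I$, for large $k$,
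\begin{align}\label{eq:L1}
\Lambda=\int_I|b_k(x)|\,dx\ge c_0\lambda(\theta)^ke^{\theta(v-\eta)k}.
\end{align}
Write $|\cdot|$ for Lebesgue measure. Some $\rho>0$ satisfies $\rho^2|\{x\in I:|b_k(x)|\ge\rho\}|\ge\Lambda^2/(16|I|)$. Otherwise, $\Lambda\le\int_0^\infty\min\big(|I|,\Lambda^2/(16|I|\rho^2)\big)d\rho=\Lambda/2$. Hence, there are a sign $\varsigma\in\{-1,1\}$ and a set $F\subset I$ such that
\begin{align}\label{eq:level}
\varsigma b_k\ge\rho\ \text{ on }F,\qquad\rho^2|F|\ge c_0\Lambda^2/k.
\end{align}
Note that $\rho\le\sup_I|b_k|\le Ck$.

\emph{Step 4: The probability of $F$.} Among the cyclic shifts of $j$ increments with a positive sum, at least one has its strict maximum at the end. Thus, for $x>0$ and every $j\ge1$,
\begin{align*}
\PP(\bar W\in dx)\ge\frac{\PP(\bar W=0)}j\,\PP(R_j\in dx)=\frac{\PP(\bar W=0)}j\,e^{-\theta_*x}\,\PP_{\theta_*}(R_j\in dx).
\end{align*}
Under $\PP_{\theta_*}$, the increments have mean $v_*>0$ and finite variance. By (a) and (b), their density is in $L^p$ for some $p>1$, so some convolution power of it is bounded. Under these conditions, the density of the standardized sum converges uniformly to the normal density \cite[Ch.~VII]{petrov}. Taking $j=\lfloor x/v_*\rfloor$ gives $\PP(\bar W\in dx)\ge c_0x^{-3/2}e^{-\theta_*x}dx$ for large $x$. Therefore,
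\begin{align}\label{eq:prob}
\PP(\bar W\in F)\ge c_0k^{-3/2}e^{-\theta_*(v+\eta)k}|F|.
\end{align}

\emph{Step 5: The policy.} Let $\epsilon=\varsigma\rho/k^2=O(1/k)$. In each cycle, call the first index $j$ with $W_j\in F$ the trigger. Use $T_{j+k}=\tau+\epsilon$, and $T_n=\tau$ otherwise. The next cycle starts at the first $n\ge j+k$ with $W_n=0$. If $j$ is a trigger, the ACKs of all earlier samples arrive by
\begin{align*}
S_j+W_j+\bar d\le S_j+(k-1)\tau=S_{j+k-1},
\end{align*}
and they reveal $W_0,\dots,W_j$. If they have not all arrived by $S_{j+k-1}$, then $j$ is not a trigger. Thus, the policy is causal.

By (\ref{eq:first}), the mean sum in Lemma~\ref{lem:pert} is at most $-\rho^2/k^2+C\rho^2/k^4\le-\rho^2/(2k^2)$ for large $k$. Let $n_0$ be the mean number of samples in a busy period at period $\tau$, and let $p_F$ be the probability that its waiting times visit $F$. The mean number of visits is $n_0\PP(\bar W\in F)\le p_F\,r(\max I)$. By Wald's identity, the trigger is reached after at most $n_0/p_F\le Ck/\PP(\bar W\in F)$ samples on average. The rest of the cycle has $O(k)$ samples on average. Lemma~\ref{lem:pert} and (\ref{eq:L1})--(\ref{eq:prob}) now give
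\begin{align*}
G\ge c_0k^{-3}\rho^2\,\PP(\bar W\in F)\ge c_0k^{-6}\lambda(\theta)^{2k}e^{2\theta(v-\eta)k-\theta_*(v+\eta)k}.
\end{align*}
Let $d\to\infty$, so that $k/d\to1/(\tau-v-\eta)$, and then let $\eta\downarrow0$. This yields
\begin{align*}
\limsup_{d\to\infty}-\frac1d\log G&\le\frac{-2\log\lambda(\theta)+(\theta_*-2\theta)v}{\tau-v}\\
&=-\frac2\tau\log\lambda(\theta)+\frac{v}{\tau(\tau-v)}\log\frac{M(\theta_*)}{M(\theta)^2}.
\end{align*}
Finally, let $\theta\uparrow\hat\theta$ through points where $\Gamma\ne0$. If $\hat\theta=\theta_0$, then $v\to0$. Otherwise, $M(\theta)^2\to M(\theta_*)$. In both cases, the last term vanishes and the bound tends to $\gamma$. Together with Appendix~\ref{app:conv}, this proves Theorem~\ref{thm:light}.
\end{appendices}

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.
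\bibitem{yates} R.~D. Yates. Lazy is timely: Status updates by an energy harvesting source. In \emph{IEEE ISIT}, 2015.
\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff. Update or wait: How to keep your data fresh. \emph{IEEE Transactions on Information Theory}, 63(11), 2017.
\bibitem{tsai} C.-H. Tsai and C.-C. Wang. Age-of-information revisited: Two-way delay and distribution-oblivious online algorithm. In \emph{IEEE ISIT}, 2020.
\bibitem{pan} J.~Pan, A.~M. Bedewy, Y.~Sun, and N.~B. Shroff. Optimal sampling for data freshness: Unreliable transmissions with random two-way delay. arXiv:2201.02929, 2022.
\bibitem{moltafet} M.~Moltafet, M.~Leinonen, M.~Codreanu, and R.~D. Yates. Status update control and analysis under two-way delay. arXiv:2208.06177, 2022.
\bibitem{source} S.~Liyanaarachchi and S.~Ulukus. The role of early sampling in age of information minimization in the presence of ACK delays. arXiv:2308.07905, 2023.
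\bibitem{wang} C.-C. Wang. Optimal AoI for systems with queueing delay in both forward and backward directions. \emph{IEEE/ACM Transactions on Networking}, 2024. Conference version in \emph{IEEE ISIT}, 2022.
\bibitem{banerjee} S.~Banerjee and S.~Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback. arXiv:2611.36546, 2026.
\bibitem{goldberg} D.~A. Goldberg, D.~A. Katz-Rogozhnikov, Y.~Lu, M.~Sharma, and M.~S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. arXiv:1211.4063, 2012.
\bibitem{xin} L.~Xin and D.~A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. arXiv:1409.1499, 2014.
\bibitem{pil} W.~van Jaarsveld and J.~Arts. Projected inventory level policies for lost sales inventory systems: Asymptotic optimality in two regimes. arXiv:2101.07519, 2021.
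\bibitem{moradi} P.~Moradi, J.~Arts, and M.~Drent. A uniform bound for projection and constant order policies in the lost-sales inventory system. arXiv:2504.10132, 2025.
\bibitem{asmussen} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, second edition, 2003.
\bibitem{veraverbeke} N.~Veraverbeke. Asymptotic behaviour of Wiener--Hopf factors of a random walk. \emph{Stochastic Processes and their Applications}, 5(1), 1977.
\bibitem{petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}

\end{document}
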